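# Constant-Factor Approximation of $W_p$, $p>1$, Is Impossible at the Scale $(N\log N)^{-1/d}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $p>1$ and $d>2p$, and draw $N$ samples from each of two unknown probability measures $P,Q$ on $[0,1]^d$. We show that $W_p(P,Q)$ cannot be estimated with additive error of order $\eta_N=(N\log N)^{-1/d}$, even if an arbitrary constant multiplicative error is allowed as well. The best factor within which $W_p(P,Q)+\eta_N$ can be approximated lies between $(\log N)^{\alpha-o(1)}$ and $C(\log N)^{\beta}$, where

$$\alpha=\frac{p-1}{p(d+2p-2)},\qquad \beta=\frac{p-1}{p(d-2)}.$$

Moreover, for every fixed $A$, no test reliably distinguishes $W_p\le r/A$ from $W_p\ge r$ at $r=N^{-1/d}(\log\log N)^{-C}$. The lower bounds hold even when the signed measure $P-Q$ is known. In particular, the minimax rate $(N\log N)^{-1/d}$ announced by Churilov is incorrect for $p>1$.

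The hard pairs differ only in the mass common to $P$ and $Q$. This mass forms a recursively built network, which either conducts or insulates and whose state the samples do not reveal.

**Keywords.** Wasserstein distance; minimax lower bounds; multiplicative approximation; moment matching; linear codes.

**MSC 2020.** Primary 62G05; Secondary 49Q22, 62C20.

## 1 Introduction

Write $\mathcal P_d$ for the Borel probability measures on $[0,1]^d$. For finite measures of equal mass, let

$$T(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int|x-y|^p\,d\pi(x,y),\qquad W_p:=T^{1/p},$$

where $\Pi(\mu,\nu)$ is the set of couplings and $|\cdot|$ is the Euclidean norm. We observe two independent samples of size $N$, one from $P\in\mathcal P_d$ and one from $Q\in\mathcal P_d$, and want to learn the number $W_p(P,Q)$.

For $d>2p$ the plug-in estimator has error $O(N^{-1/d})$ [5, 13]. Niles-Weed and Rigollet [12] proved a minimax lower bound of order

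$$\eta_N:=(N\log N)^{-1/d}$$

and asked for the gap to be closed. Churilov [3] recently announced that $\eta_N$ is the exact rate. He also states a weaker conclusion: on a grid of mesh $\eta_N$, the distance is within a constant factor of a dyadic tree distance, which can be estimated at rate $\eta_N$ [3, Proposition 5.2 and Theorem 5.5].

The weaker conclusion raises a question of its own. If only the order of magnitude of $W_p$ is wanted, are $N$ samples worth $N\log N$? We show that for $p>1$ they are not, and we bound the multiplicative error that must be paid.

**Informal main theorem.** Let $p>1$ and $d>2p$. The least factor $\mathfrak D_N(\eta_N)$ within which $W_p(P,Q)+\eta_N$ can be estimated, uniformly over $\mathcal P_d^2$, satisfies

$$(\log N)^{\alpha}(\log\log N)^{-C}\le\mathfrak D_N(\eta_N)\le C(\log N)^{\beta}.$$

For $p=2$ the exponents are $1/(2d+4)$ and $1/(2d-4)$. They do not match, but for fixed $p$ both are asymptotic to $(1-1/p)/d$ as $d\to\infty$. Plug-in achieves the factor $(\log N)^{1/d}$. In high dimension, therefore, about the $p$-th root of the announced logarithmic gain survives in this multiplicative sense.

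**Proof strategy and structural outputs.** When $p>1$, many short moves cost less than one long move. Mass common to $P$ and $Q$ can thus lower $W_p$ by acting as a relay. The lower bound exploits this in the first three of the following four layers.

1. *An elementary switch.* A short chain of common atoms is either present or usually absent. Moment matching, as in Wu and Yang [14], makes the two states hard to distinguish.
2. *A code graph.* We build a graph whose edges are switched by the coordinates of a hidden word. A codeword opens many short paths, which together use a constant fraction of the switched edges. A word from a distant coset leaves all paths long. No $k$ coordinates distinguish the two cases, a property known as bounded indistinguishability [2]. The graph is modeled on the translation structure in Godefroy and Kalton's lifting of a normed space to its Lipschitz-free space [6].
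3. *Euclidean amplification.* Wiring switches along this graph gives a larger switch that is much better hidden, at a constant loss in efficiency. The step is repeated $O(\log\log\log N)$ times, in the manner of code concatenation [4].
4. *A corrected dyadic surrogate.* For the upper bound we use a randomly shifted tree, as in [7], at fine scales only, and plug-in at coarse scales.

**Organization of the paper.** Section 2 states the results. Section 3 defines switches and constructs the elementary one. Section 4 builds the code graph, and Section 5 carries out the amplification. Sections 6 and 7 prove the lower and upper bounds.

## 2 Main theorem and structural results

Throughout, $p>1$ and $\Lambda:=\log\log N$. The constants $c,C,N_0$, and those implicit in $\lesssim$, depend only on $d$ and $p$. Estimators and tests may be randomized. Let

$$\mathfrak M_N:=\inf_{\widehat W}\sup_{P,Q\in\mathcal P_d}\mathbb E|\widehat W-W_p(P,Q)|.$$

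For $a>0$, the *minimax distortion* $\mathfrak D_N(a)$ is the infimum of all $A\ge1$ for which some estimator satisfies

$$\inf_{P,Q\in\mathcal P_d}\mathbb P\Big(W_p(P,Q)+a\le\widehat W\le A\,\big(W_p(P,Q)+a\big)\Big)\ge\frac23 .$$

Any guarantee of the form $W_p/K-Ka\le\widehat W\le KW_p+Ka$ gives distortion $O(K^2)$ after an affine change of the estimator.

### 2.1 Previously known bounds

For $d>2p$, the results of [5, 12, 13] give

$$\eta_N\lesssim\mathfrak M_N\lesssim N^{-1/d}.$$

A slightly weaker lower bound for $p=1$ was found independently by Liang [10]. Manole and Niles-Weed [11] treat smooth costs, and Kato and Wang [9] treat vanishing separation, both with the same gap between $N$ and $N\log N$.

The argument of [12, Propositions 9 and 10] can separate its two hypotheses by any fixed ratio, but only at distances of order $\eta_N$. It is therefore consistent with $\mathfrak D_N(\eta_N)=O(1)$. In the other direction, plug-in gives $\mathfrak D_N((NL)^{-1/d})\lesssim L^{1/d}$ for $L\ge1$.

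### 2.2 Main results

**Theorem 2.1 (The price of sample-size enlargement).** *Assume $p>1$ and $d>2p$. For $N\ge N_0$ and $1\le L\le\log N$,*

$$\Lambda^{-C}L^{\alpha}\le\mathfrak D_N\big((NL)^{-1/d}\big)\le CL^{\beta},\qquad \alpha=\frac{p-1}{p(d+2p-2)},\quad\beta=\frac{p-1}{p(d-2)}.$$

*The lower bound holds even for estimators that are given $P-Q$.*

The lower bound comes from a testing problem.

**Theorem 2.2 (Hard pairs with a known difference).** *Assume $p>1$ and $d\ge3$. There are $C,N_0$ such that the following holds for $N\ge N_0$ and $1\le A\le\log N$. Put*

$$r:=\Lambda^{-C}A^{-\kappa}N^{-1/d},\qquad\kappa:=\frac1{p-1}+\frac{2p}{d}.$$

*There is a signed measure $\sigma$ such that every test of*

$$\{P-Q=\sigma,\ W_p(P,Q)\le r/A\}\quad\text{against}\quad\{P-Q=\sigma,\ W_p(P,Q)\ge r\},$$

*based on $N$ samples from each measure, has worst-case error probabilities summing to at least $9/10$.*

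**Corollary 2.3 (Additive risk).** *If $p>1$, $d>2p$ and $N\ge N_0$, then $\mathfrak M_N\ge\Lambda^{-C}N^{-1/d}$.*

**Remark 2.4.** Corollary 2.3 contradicts [3, Theorem 2.2] for $p>1$. The argument in [3, Section 12] adds error bounds for several pieces of the ground cost. The optimal cost is not a sum over those pieces, and no estimator is specified.

The comparison in [3, Proposition 5.2] also fails. Adjacent level-$J$ grid points on opposite sides of $\{x_1=1/2\}$ have Euclidean distance $2^{-J}$ and tree distance $1/2$. Proposition 7.1 below is a substitute. The local law of [3] is unaffected, since the constant estimator $0$ attains it. We make no claim about $p=1$.

## 3 Relay measures and the elementary switch

This section introduces the object on which the recursion acts. Until the end of Section 6 we assume only $p>1$ and $d\ge3$. Fix an integer $q\ge2$ and a number $0<\lambda\le1$, to be chosen later, and put

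$$\varepsilon:=q^{1-p},\qquad\zeta:=(2^{d+3}d)^{-2}.$$

No constant will depend on $q$ or $\lambda$.

### 3.1 Conduction and insulation

Call a function on a subset of $\mathbb R^d$ *admissible* if $|f(x)-f(y)|\le|x-y|^p$ for all $x,y$ in its domain. If that domain contains both supports, then

$$T(\mu,\nu)\ge\int f\,d(\nu-\mu).\tag{3.1}$$

The cost of conducting a unit mass from $x$ to $y$ through a finite measure $\rho$ is

$$\mathsf c(\rho;x,y):=T(\rho+\delta_x,\rho+\delta_y).$$

Adding couplings shows that $\mathsf c$ is nonincreasing and convex in $\rho$, and that

$$\mathsf c(\rho+\rho'+\delta_y;x,z)\le\mathsf c(\rho;x,y)+\mathsf c(\rho';y,z).\tag{3.2}$$

A *wire* on a segment of length $l\ge1$ is obtained by dividing the segment into $\lceil ql\rceil$ equal steps and placing a unit atom at every division point, including both ends. Its mass is at most $3ql$. Its interior atoms conduct from one end to the other at cost at most $\varepsilon l$, and its end atoms supply the term $\delta_y$ in (3.2). Polygonal lines are wired after being cut at their corners and junctions.

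**Definition 3.1.** Let $1\le S\le M$ and $0<V\le\min\{M,S^p\}$. An *$(S,M,V,\delta)$-switch* is a pair of random finite measures, $\rho^1$ (on) and $\rho^0$ (off), carried by a fixed finite subset of the box

$$[0,S]\times[-S/2,S/2]^{d-1}.$$

Its *terminals* are $0$ and $Se_1$, and we require four properties.

- **(S1)** Almost surely, $\mathsf c(\rho^1;0,Se_1)\le\varepsilon M$.
- **(S2)** With probability at least $1-\zeta$, $\rho^0$ *insulates*: there is an admissible $f:\operatorname{supp}\rho^0\cup\{0,Se_1\}\to[0,V]$ with $f(0)=0$ and $f(Se_1)=V$.
- **(S3)** Each $\rho^b$ has expected mass at most $qM$.
- **(S4)** Put $\tau:=\lambda S^d/(qM)$. The unconditional laws of the Poisson processes with random intensities $\tau\rho^0$ and $\tau\rho^1$ are within total variation distance $\delta$.

The ratio $M/V$ measures the inefficiency of the switch. The parameter $\lambda$ bounds the expected number of observations per unit volume. By thinning, (S4) also holds for every smaller value of $\tau$.

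We will use the following *gluing rule*. Suppose the terminals of an insulating switch are assigned values $u,v$ with $|u-v|\le V$. Then $u+(v-u)f/V$ is admissible. It remains admissible when extended by $u$ and $v$ along the two half-lines of the axis outside the box. Indeed, a point of such a half-line is at least as far from each point of the box as the corresponding terminal is. If $u=v$, the constant function serves for any switch in either state.

### 3.2 The elementary switch

The next lemma is a version of the support-size priors of [14].

**Lemma 3.2.** *For every integer $\ell\ge1$ there are random variables $X_0,X_1\in[0,13\ell^2/\zeta^2]$ whose first $\ell$ moments agree and which satisfy*

$$X_1\ge1,\qquad\mathbb P(X_0=0)\ge1-\zeta,\qquad\mathbb EX_0=\mathbb EX_1\le2.$$

*Proof.* Put $R=13\ell^2/\zeta^2$. Let $g$ be the best uniform approximation to $1/x$ on $[1,R]$ of degree at most $\ell$, and let $E\le1/2$ be its error. Since $|g|\le3/2$, Markov's polynomial inequality gives $|g'|\le3\ell^2/(R-1)\le\zeta^2/4$. Hence

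$$1-\zeta/2-2E\le g(1)-g(2/\zeta)\le\zeta/2,$$

so $2E\ge1-\zeta$.

By Hahn–Banach duality, there are probability measures $\mu,\mu'$ on $[1,R]$ with equal moments up to order $\ell$ such that $u:=\int x^{-1}d\mu$ and $u':=\int x^{-1}d\mu'$ satisfy $u-u'=2E$. In particular $1/2\le u\le1$. Give $X_1$ the law $(ux)^{-1}\mu(dx)$, and give $X_0$ the law $(ux)^{-1}\mu'(dx)+(1-u'/u)\delta_0$. Their moments agree up to order $\ell+1$, their common mean is $1/u$, and $1-u'/u\ge1-\zeta$. $\square$

**Proposition 3.3 (Elementary switch).** *Let $\ell\ge1$ be an integer and $\lambda=\zeta^2/(400\ell)$. Then a $(1,2,1,e^{-\ell})$-switch exists.*

*Proof.* Take $\rho^b=X_b\sum_{j=1}^{q-1}\delta_{je_1/q}$. Properties (S1)–(S3) follow from Lemma 3.2, since the zero measure insulates.

For (S4), the total number of observed points is sufficient. It is Poisson with random mean $Y_b=\tau(q-1)X_b\le\ell/50$. Expanding the Poisson probabilities in powers of the mean bounds the total variation distance by

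$$\frac12\sum_{j>\ell}\frac{2^j}{j!}\,\big|\mathbb EY_1^j-\mathbb EY_0^j\big|\le\frac12\sum_{j>\ell}\Big(\frac e{25}\Big)^j\le e^{-\ell}.\qquad\square$$

Taking $\ell\asymp\log N$ hides polynomially many elementary switches at once. This forces $\lambda\asymp1/\log N$ and leads only to the scale $\eta_N$. The next two sections achieve the same concealment with a much larger $\lambda$.

## 4 The code graph

We consider multigraphs with a source, a sink, and two kinds of edges, *fixed* and *switched*. Each switched edge has a label $(i,u)\in\{1,\dots,t\}\times\{\pm1\}$. A word $\xi\in\{\pm1\}^t$ turns this edge on if $\xi_i=u$ and off otherwise.

**Proposition 4.1.** *Let $k\ge1$ and $t\ge2$ be integers with*

$$2t^k<e^{\varepsilon^2t/2}.\tag{4.1}$$

*There are sets $\mathcal C_0,\mathcal C_1\subset\{\pm1\}^t$, an integer $F$, and a multigraph $G$ with the following properties.*

1. *Under the uniform law on either $\mathcal C_b$, any $k$ coordinates are independent uniform signs.*
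2. *$G$ has at most $Ct^2F$ vertices and switched edges. Its total number $|G|$ of vertices and edges is at most $t^{Ct}$.*
3. *If $\xi\in\mathcal C_1$, there are $F$ internally disjoint paths from source to sink. Each consists of $4t^2$ switched edges, all on, and fewer than $4t$ fixed edges.*
4. *If $\xi\in\mathcal C_0$, there is a function $\varphi$ from the vertices to $[0,t^2]$, equal to $0$ at the source and $t^2$ at the sink. It is constant across on edges, changes by at most $1$ across off edges, and changes by at most $\varepsilon t$ across fixed edges.*

*Proof.* *The codes.* Note that (4.1) implies $k<t$. Let $m$ be least with $2^m>t^{k-1}$. Choose $a_1,\dots,a_t\in\mathbb F_2^m$ greedily so that any $k$ are linearly independent. This is possible because at most $t^{k-1}$ vectors are excluded at each step. The multiplicative group

$$\mathcal C_1:=\big\{((-1)^{a_i\cdot y})_{i\le t}:y\in\mathbb F_2^m\big\}$$

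has at most $t^k$ elements and satisfies (1), as do its cosets.

By Hoeffding's inequality and (4.1), some $v\in\{\pm1\}^t$ satisfies $|\langle v,\gamma\rangle|\le\varepsilon t$ for all $\gamma\in\mathcal C_1$. Put $\mathcal C_0:=v\mathcal C_1$. Then

$$|\langle\xi,\gamma\rangle|\le\varepsilon t\qquad(\xi\in\mathcal C_0,\ \gamma\in\mathcal C_1).\tag{4.2}$$

*The graph.* Take the vertices $(j,i,z)$ with $0\le j<4t$, $0\le i\le t$ and $z\in\{-t,\dots,t\}^t$. Whenever both endpoints exist, join

- $(j,i-1,z)$ to $(j,i,z+ue_i)$ by a switched edge with label $(i,u)$;
- $(j,t,z)$ to $(j+1,0,z-\gamma)$ by a fixed edge, for each $\gamma\in\mathcal C_1$.

Merge the vertices $(0,0,z)$ into the source and the vertices $(4t-1,t,z)$ into the sink. Put $F=(2t-1)^t$. Since $(2t+1)^t\le e^2F$ and $|\mathcal C_1|\le t^t$, property (2) follows.

*The paths.* Let $\xi\in\mathcal C_1$ and $z\in\{1-t,\dots,t-1\}^t$. The on edges lead from $(j,0,z)$ to $(j,t,z+\xi)$. The fixed edge with $\gamma=\xi$ then leads to $(j+1,0,z)$. Repeating this gives a path from source to sink, and distinct choices of $z$ give internally disjoint paths.

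*The potential.* Let $\xi\in\mathcal C_0$. Before merging, define

$$\psi(j,i,z):=\tfrac12\big(jt+i-\langle\xi,z\rangle-t^2\big).$$

This function changes by $0$ across on edges and by $1$ across off edges. By (4.2) it changes by at most $\varepsilon t/2$ across fixed edges. Since $|\langle\xi,z\rangle|\le t^2$, it is at most $0$ on the source vertices and at least $t^2$ on the sink vertices. Clipping it to $[0,t^2]$ gives $\varphi$. $\square$

## 5 Euclidean amplification of a switch

Placing switches along the edges of $G$ creates large potential differences between nearby parts of the construction. Stacking provides the room for them: the potential difference across a stack grows linearly with its side, whereas the cost of jumping that far grows like the $p$-th power. All copies of a switch below are independent given their states.

### 5.1 Stacking

**Lemma 5.1.** *Suppose an $(S,M,V,\delta)$-switch exists, and let $m$ be odd with $2^{-m}\le\zeta$. Then there is a switch with*

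$$S'=(3m+2)S,\qquad M'=CmM,\qquad V'=cmV,\qquad\delta'=m^d\delta.$$

*Its off state insulates with probability at least $1-2^{-m}$, and $V'\le m^{1-p}(S')^p$.*

*Proof.* *Construction.* The *sites* are the points $z\in\mathbb Z^d$ with $0\le z_1\le m$ and $|z_i|\le(m-1)/2$ for $i\ge2$. At each site, lay a wire from $3Sz$ to $3Sz+2Se_1$. If $z_1<m$, follow it by a switch ending at $3S(z+e_1)$. This creates $m^{d-1}$ parallel lanes.

Join the left end of each lane to $0$, and its right end to $S'e_1$, by straight wires, omitting those of length zero. Multiply every piece by $w=m^{1-d}$. In state $b$, all $m^d$ small switches are in state $b$.

*Properties (S1), (S3) and (S4).* Each lane, with its two connecting wires, has $m$ switches and wire length at most $CmS$. Since $S\le M$, its expected mass is at most $CqmM$. By (3.2), in the on state it conducts at cost at most $C\varepsilon mM$. Averaging over lanes gives (S1) and (S3).

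Let $\tau'$ be the intensity factor of the new switch. If the constant in $M'$ is large enough, then

$$\frac{\tau'w}{\tau}=(3m+2)^d\,m^{1-d}\,\frac M{M'}\le1.$$

Thinning and subadditivity of total variation give (S4).

*Property (S2).* Consider the nearest-neighbor graph on the sites. Give an edge length $0$ if it carries a switch that fails to insulate, and length $1$ otherwise. Let $g(z)$ be the distance from $z$ to $\{z_1=0\}$, truncated at $m/2$.

If $g<m/2$ somewhere on $\{z_1=m\}$, then some self-avoiding path of $m$ steps starting in $\{z_1=0\}$ has more than $m/2$ edges of length zero. This has probability at most

$$m^{d-1}(2d)^m2^m\zeta^{m/2}\le2^{-m}.$$

Assume it does not happen. For a small constant $c_0\le1$, put $f=c_0Vg(z)$ on the wire at $z$. Put $f=0$ on the left connecting wires and $f=c_0Vm/2$ on the right ones. Extend $f$ over the switches by the gluing rule. This is allowed because $g$ is constant across every switch that fails to insulate.

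The gluing rule gives admissibility for pairs at distance less than $S$. Every point $x$ of the construction is within $CS$ of some $3Sz$ with $|f(x)-c_0Vg(z)|\le c_0V$, and $g$ is $1$-Lipschitz for the $\ell_1$ distance. So for $|x-y|\ge S$ and $c_0$ small enough,

$$|f(x)-f(y)|\le Cc_0V\frac{|x-y|}S\le S^{p-1}|x-y|\le|x-y|^p.$$

This proves (S2) with $V'=c_0mV/2\le mS^p\le m^{1-p}(S')^p$. $\square$

### 5.2 Wiring the code graph

Let $G$ be as in Proposition 4.1. Let $H$ be its number of vertices plus twice its number of switched edges, and put $n:=H|G|$. Then

$$H\le Ct^2F,\qquad n\le t^{Ct}.\tag{5.1}$$

**Lemma 5.2.** *Suppose an $(S,M,V,\delta)$-switch satisfies $t^2nV\le S^p$, and its off state insulates with probability at least $1-\zeta n^{-d}$. Then there is a switch with*

$$S'=20nS,\qquad M'=Ct^2nM,\qquad V'=t^2nV,\qquad\delta'=(tn^d\delta)^k.$$

*Proof.* *One copy of $G$.* Coordinates in this proof are in units of $S$. Take the $H$ lines parallel to $e_1$ with $x_2\in\{0,3,\dots,3(H-1)\}$ and $x_3=\dots=x_d=0$. Assign one line to each vertex and two consecutive lines to each switched edge.

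- On each vertex line, lay wire over $1\le x_1\le10n$. Extend the source wire back to $x_1=0$ and the sink wire forward to $x_1=20n$.
- For each switched edge, lay a U-shaped wire. It runs along the first line from $x_1=1$ to $x_1=14n$, crosses to the second line, and returns to $x_1=1$. On the first line, replace each interval $[10n+3j,\,10n+3j+1]$, $1\le j\le n$, by a switch.

A *link* between two lines is a wire that rises from one of them to $x_3=2$, runs parallel to $e_2$, and descends to the other. For each switched edge, link its first line to its first endpoint and its second line to its second endpoint. For each fixed edge, link the lines of its endpoints and cut from the middle of that link a *gap* of Euclidean length

$$(\varepsilon tnV)^{1/p}\le S.$$

There are at most $2|G|$ links. Place them at the distinct positions $x_1=3,6,9,\dots$, all of which are at most $6n$.

*The new switch.* Translate this arrangement by $3Hj_2e_2+4\sum_{i\ge3}j_ie_i$, where $0\le j_2<n/H$ and $0\le j_i<n$. This gives $J=n^{d-1}/H$ copies, containing at most $n^d$ small switches in total.

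Within $\{x_1=0\}$, join each source wire to the origin by a straight wire. Within $\{x_1=20n\}$, join each sink wire to the other terminal. Wires of length zero are omitted. Everything lies in the box of side $S'$.

Multiply the source wires, sink wires and connecting wires by $1/J$. Multiply all other pieces by $w:=1/(JF)$.

In state $b$, draw a single word $\xi$ uniformly from $\mathcal C_b$. In every copy, give each small switch the state that $\xi$ assigns to its edge.

*Property (S1).* For $\xi\in\mathcal C_1$, Proposition 4.1(3) gives $JF$ routes between the terminals. By the choice of weights, $\rho^1$ dominates the average of the measures along these routes. Each edge of a path accounts for wire length at most $CnS$, and jumping a gap costs $\varepsilon tnV$. By (3.2) and $S,V\le M$, one route conducts at cost at most

$$4t^2\,(\varepsilon nM+C\varepsilon nS)+4t\,(\varepsilon tnV+C\varepsilon nS)\le C\varepsilon t^2nM.$$

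Convexity and monotonicity of $\mathsf c$ give (S1).

*Property (S3).* In one copy, the vertex wires and U-shaped wires have total length at most $CHnS$. The links have total length at most $C|G|HS=CnS$. There are at most $Hn$ switches. By (5.1), the pieces of weight $w$ therefore have total expected mass at most

$$Jw\cdot CqHnM\le Cqt^2nM.$$

The pieces of weight $1/J$ contribute at most $CqnS$.

*Property (S2).* Let $\xi\in\mathcal C_0$. With probability at least $1-\zeta$, all the small switches that are off insulate. Assume this, and take $\varphi$ from Proposition 4.1(4).

Call a connected component of the union of the wired segments a *conductor*. Put $f=nV\varphi(v)$ on every conductor containing the wire of a vertex $v$. Along a switched edge, assign values to the intermediate conductors in $n$ equal increments. These increments are at most $V$ in absolute value, and they vanish if the edge is on. Extend $f$ over the switches by the gluing rule.

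The function $f$ takes values in $[0,V']$ and has the required terminal values. Since $V'\le S^p$, admissibility needs checking only for pairs at distance less than $S$. The layout leaves three possibilities.

- Both points lie on one conductor. Then $f$ takes the same value at both.
- One lies in a switch box, and the other lies in that box or on the adjoining axial wire. Then the gluing rule applies.
- They lie on opposite sides of one gap. Then their values differ by at most $\varepsilon tnV$, the $p$-th power of the gap length.

*Property (S4).* If the constant in $M'$ is large enough, (5.1) gives

$$\frac{\tau'w}{\tau}=(20n)^d\,\frac M{M'}\,\frac H{n^{d-1}F}\le1.$$

The wires are deterministic, so only observations from the small switches matter. Group these by the coordinate $i$ in the label of their edge. Given $\xi$, the groups are independent, and the law of group $i$ depends only on $\xi_i$. Its two possible laws are within total variation distance $\delta_1:=n^d\delta$.

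We may assume $t\delta_1<1$, since otherwise there is nothing to prove. Write the two laws as $(1-\delta_1)\mu_i+\delta_1\mu_i^{\pm}$. The observations can then be generated by first choosing a set $I$, independent of $\xi$, that contains each coordinate independently with probability $\delta_1$, and then consulting only $(\xi_i)_{i\in I}$.

By Proposition 4.1(1), the two states give the same conditional law whenever $|I|\le k$. Finally,

$$\mathbb P(|I|>k)\le\binom t{k+1}\delta_1^{k+1}\le(t\delta_1)^k.\qquad\square$$

**Corollary 5.3 (One amplification step).** *If $k,t$ satisfy (4.1), every $(S,M,V,\delta)$-switch yields a switch with*

$$S'\le t^{Ct}S,\qquad M'/V'\le C\,M/V,\qquad\delta'\le(t^{Ct}\delta)^k.$$

*Proof.* Since $p>1$ and $n\le t^{Ct}$, there is an odd $m\le t^{C't}$ with $m^{p-1}\ge t^2n$ and $2^{-m}\le\zeta n^{-d}$. The output of Lemma 5.1 for this $m$ satisfies the hypotheses of Lemma 5.2. $\square$

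### 5.3 Iteration

**Proposition 5.4.** *There are $C_1,N_0$ such that, for all $N\ge N_0$ and all integers $q\ge2$, some $\lambda\in[c\varepsilon^2\Lambda^{-2},1]$ admits a switch with*

$$S^d\le N^{1/2},\qquad M/V\le\Lambda^{C_1},\qquad\delta\le N^{-2}.$$

*Proof.* If $\varepsilon^{-2}k\le\log N$, then $t=\lceil6\varepsilon^{-2}k\Lambda\rceil$ satisfies $\log t\le2\Lambda$, and hence (4.1). The factor $t^{Ct}$ in Corollary 5.3 is then at most $e^{k\theta/2}$, where $\theta:=C_2\varepsilon^{-2}\Lambda^2$ for a suitable $C_2\ge1$.

Thus, whenever $k\theta\le\log N$, one step turns the bound $\delta\le e^{-k\theta}$ into $\delta'\le e^{-k^2\theta/2}$. It multiplies $S$ by at most $e^{k\theta}$ and $M/V$ by at most $C$.

Start from Proposition 3.3 with $\ell=\lceil1200d^2\theta\rceil$, which fixes $\lambda$ in the stated range. If $\ell\ge2\log N$, we are done. Otherwise

$$k_*:=\Big\lfloor\frac{\log N}{6d\theta}\Big\rfloor\ge100d.$$

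Put $k_0=100d$ and $k_{j+1}=\min\{k_j^2/2,k_*\}$. Apply the step with $k_0,k_1,\dots$, stopping after its first use with $k_*$.

Before the cap is reached, $k_j/2=(50d)^{2^j}$. There are therefore at most $\log_2\Lambda+2$ steps, and $M/V\le\Lambda^{C_1}$. Since $\sum_jk_j\le3k_*$, the final side is at most $e^{3k_*\theta}\le N^{1/(2d)}$. Lastly,

$$k_*^2\theta/2\ge50d\cdot\frac{\log N}{12d}\ge2\log N.\qquad\square$$

## 6 The lower bounds

We fill the cube with amplified switches. The measure $P$ gets an extra atom at each first terminal, and $Q$ gets one at each second terminal.

*Proof of Theorem 2.2.* Put

$$K:=\Lambda^{C_1},\qquad q:=\big\lceil(2KA^p)^{1/(p-1)}\big\rceil,$$

so that $2\varepsilon K\le A^{-p}$. Take the switch of Proposition 5.4, for which $\lambda\ge\Lambda^{-C}A^{-2p}$. Let

$$B:=\Big\lfloor\frac N{100\lambda S^d}\Big\rfloor,\qquad w:=\frac\tau{2N}=\frac{\lambda S^d}{2NqM}.$$

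Since $\lambda S^d\le N^{1/2}$, for large $N$ we have

$$\frac1{400}\le BwqM\le\frac1{200}.\tag{6.1}$$

*The priors.* Place $B$ independent switches, all in state $b$ and each multiplied by $w$, on a cubic grid of spacing $3S$. Reserve one further grid point $x_*$. Let $\rho$ be the sum of these measures. Let $\sigma^+$ put mass $w$ at every first terminal, and let $\sigma^-$ put mass $w$ at every second terminal.

The total mass $Y$ of $\rho+\sigma^+$ satisfies $\mathbb EY\le1/100$, by (S3) and (6.1). When $Y\le1$, define

$$P:=\rho+\sigma^++(1-Y)\delta_{x_*},\qquad Q:=\rho+\sigma^-+(1-Y)\delta_{x_*}.$$

When $Y>1$, make the same construction with $\rho=0$. Map everything into $[0,1]^d$ by a similarity of ratio

$$h:=c(BS^d)^{-1/d}\ge c(\lambda/N)^{1/d}.$$

The difference $P-Q$ is deterministic and does not depend on $b$.

*Separation.* Put $r_0^p:=h^pBwV/2$. In the on state, if $Y\le1$, then (S1) gives

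$$W_p(P,Q)^p\le h^pBw\,\varepsilon M\le2\varepsilon Kr_0^p\le(r_0/A)^p.$$

In the off state, Markov's inequality shows that at least half the switches insulate with probability at least $1-2\zeta$. Use their functions from (S2), and the value $0$ on the other switches and at $x_*$. The resulting function is admissible before rescaling, because its values lie in $[0,S^p]$ and the boxes and $x_*$ are at mutual distance at least $S$. If also $Y\le1$, then (3.1) gives $W_p(P,Q)\ge r_0$.

By (6.1) and the bounds on $h$, $\lambda$ and $q$,

$$r_0\ge c\Big(\frac\lambda N\Big)^{1/d}(qK)^{-1/p}\ge\Lambda^{-C}A^{-\frac{2p}d-\frac1{p-1}}N^{-1/d}=r.$$

Decreasing $h$ if necessary, we may assume $r_0=r$.

*Indistinguishability.* The two point processes of observations different from $x_*$ form a sufficient statistic. Given $\rho$ with $Y\le1$, each has a $\operatorname{Bin}(N,Y)$ number of points. By [1],

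$$\operatorname{TV}\big(\operatorname{Bin}(N,Y),\operatorname{Poi}(NY)\big)\le Y.$$

Replace them by conditionally independent Poisson processes of intensities $N(\rho+\sigma^\pm)$. Under each prior this changes the law by at most $2\mathbb EY\le2/100$. The case $Y>1$ is covered by the trivial bound $1\le2Y$.

The Poisson pair can be generated from one process of intensity $2N\rho$, by splitting it with fair coins and adding independent points at the terminals. Since $2Nw=\tau$, property (S4) shows that its two laws are within distance $B\delta\le1/(\lambda N)$. This is $o(1)$, uniformly for $A\le\log N$.

The two laws of the data are thus within $4/100+o(1)$. The probabilities that the two priors miss their hypotheses sum to at most $2/100+2\zeta$. For every test, the worst-case errors therefore sum to at least

$$1-\tfrac6{100}-2\zeta-o(1)\ge\tfrac9{10}.\qquad\square$$

*Proof of the lower bound in Theorem 2.1.* Let $a=(NL)^{-1/d}$. With $C$ as in Theorem 2.2, define $A$ by $A^{1+\kappa}=\Lambda^{-C}L^{1/d}$. Since $d(1+\kappa)=1/\alpha$, it suffices to show that $\mathfrak D_N(a)\ge A/2$.

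This is trivial if $A<1$. Otherwise Theorem 2.2 applies with $r=Aa$. An estimator of distortion less than $A/2$ is below $r$ with probability at least $2/3$ when $W_p\le a$. It is above $r$ with probability at least $2/3$ when $W_p\ge r$. Thresholding at $r$ gives a test whose errors sum to at most $2/3$, a contradiction. Knowing $P-Q$ does not help, since it is the same throughout both hypotheses. $\square$

*Proof of Corollary 2.3.* Take $A=2$ in Theorem 2.2. Thresholding an estimator of risk $R$ at $3r/4$ gives a test with each error at most $4R/r$. Hence $R\ge r/10$. $\square$

## 7 A corrected dyadic surrogate and the upper bound

Assume now $d>2p$. A tree overcharges short moves that cross the boundary of a large cube. We limit this effect by using the tree only below a chosen scale.

Let $\omega$ be uniform on $(0,1)^d$. For $j\ge-1$, let $\mathcal D_j$ be the partition of $\mathbb R^d$ into dyadic cubes of side $2^{-j}$, translated by $-\omega$. A single cube of $\mathcal D_{-1}$ contains $[0,1]^d$. Write $\mu^{(j)}$ for $\mu$ with the mass of each cube moved to its center, and put

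$$\Delta_j(\mu,\nu):=\sum_{R\in\mathcal D_j}|\mu(R)-\nu(R)|.$$

We use two known facts. The first is the dyadic transport bound; see [13, Proposition 1]. If $\mu,\nu$ have mass at most one and agree on the cubes of $\mathcal D_i$, then for $j\ge i$,

$$T(\mu^{(j)},\nu^{(j)})\lesssim\sum_{i<l\le j}2^{-lp}\Delta_l(\mu,\nu),\qquad T(\mu,\nu)\lesssim2^{-jp}+T(\mu^{(j)},\nu^{(j)}).\tag{7.1}$$

The second is due to Jiao, Han and Weissman [8]. On an alphabet of size $m\in[N^{1/2},N^2]$, the $\ell_1$ distance between two unknown laws can be estimated from $N$ samples of each with mean squared error $O(m/(N\log N))$. We apply this estimator level by level, as in [3, Section 5].

For $0\le j_0\le j_1$, define

$$Z:=W_p(P^{(j_0)},Q^{(j_0)})+\Big(\sum_{j_0<j\le j_1}2^{-jp}\Delta_j(P,Q)\Big)^{1/p}.$$

**Proposition 7.1.** *Let $W=W_p(P,Q)$. Then $W\lesssim Z+2^{-j_1}$ for every $\omega$, and*

$$\mathbb E_\omega Z^p\lesssim W^p+2^{-j_0(p-1)}W.$$

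*Proof.* Take an optimal coupling of $P^{(j_0)}$ and $Q^{(j_0)}$. The mass $u$ that it moves between distinct cubes satisfies $2^{-j_0p}u\le Z^p$. In each cube, remove from $P$ the proportion that the coupling exports, and from $Q$ the proportion that it imports. The removed parts can be coupled at cost at most $(1+\sqrt d)^pZ^p$.

The remainders $P',Q'$ agree on $\mathcal D_{j_0}$ and satisfy $\Delta_j(P',Q')\le\Delta_j(P,Q)+2u$. Applying (7.1) to them proves the first claim.

For the second claim, let $(X,Y)$ be an optimal coupling of $P$ and $Q$. Given $(X,Y)$, the partition $\mathcal D_j$ separates the two points with probability at most $\sqrt d\,2^j|X-Y|$. Since $\mathbb E|X-Y|\le W$, this gives $\mathbb E_\omega\Delta_j(P,Q)\lesssim2^jW$.

The level-$j_0$ centers of $X$ and $Y$ coincide unless the points are separated, and in any case they are within $|X-Y|+\sqrt d\,2^{-j_0}$ of each other. Hence

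$$\mathbb E_\omega Z^p\lesssim W^p+W\sum_{j\ge j_0}2^{-j(p-1)}.$$

The series is geometric because $p>1$. $\square$

*Proof of the upper bound in Theorem 2.1.* Put

$$a:=(NL)^{-1/d},\qquad s:=aL^{1/(d-2)},\qquad b:=a^{1/p}s^{1-1/p}=aL^\beta.$$

Then $s^{1-d/2}N^{-1/2}=a$. Take $j_0=\lfloor\log_2(1/s)\rfloor$ and $j_1=\lfloor\log_2(1/a)\rfloor$.

Define $\widehat Z$ by using the empirical measures $P_N,Q_N$ in the first term of $Z$, and the estimator of [8], clipped to $[0,2]$, for each $\Delta_j(P,Q)$. For large $N$, all the alphabets involved have sizes in $[N^{1/2},N^2]$.

By Cauchy–Schwarz, $\mathbb E\Delta_j(P_N,P)\lesssim(2^{jd}/N)^{1/2}$, and likewise for $Q$. The triangle inequality, (7.1) with $i=-1$, and the inequality $|x^{1/p}-y^{1/p}|^p\le|x-y|$ give

$$\mathbb E|\widehat Z-Z|^p\lesssim\sum_{0\le j\le j_0}\frac{2^{j(d/2-p)}}{\sqrt N}+\sum_{j_0<j\le j_1}\frac{2^{j(d/2-p)}}{\sqrt{N\log N}}\lesssim as^{p-1}+a^p\lesssim b^p.$$

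Here we used $d>2p$ and $L\le\log N$.

By Markov's inequality and Proposition 7.1, with probability at least $2/3$ we have both $|\widehat Z-Z|\lesssim b$ and $Z\lesssim W+s^{1-1/p}W^{1/p}$. Moreover,

$$s^{1-1/p}W^{1/p}=L^\beta a^{1-1/p}W^{1/p}\le L^\beta(W+a).$$

On that event, therefore,

$$W+a\lesssim\widehat Z+b\lesssim L^\beta(W+a).$$

A suitable constant multiple of $\widehat Z+b$ is the required estimator. $\square$

## Conclusion

For $p>1$, $d>2p$ and equal sample sizes, the enlargement from $N$ to $N\log N$ fails even for constant-factor approximation of $W_p$. Reaching the additive scale $(N\log N)^{-1/d}$ costs a multiplicative error that is a positive power of $\log N$. The obstruction lies in the mass common to the two measures. Any functional of $P-Q$ alone, including $W_1$ and the dyadic tree distance of [3], takes a single value on all the hard pairs for given $N$ and $A$.

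The exact power, between $\alpha$ and $\beta$, is not determined here. The construction also needs both marginals to be unknown, so it leaves open whether bounded distortion is possible at this scale when one marginal is given exactly.
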